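\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{{\mathcal X}}
\newcommand{\sub}{\mathrm{Sub}}
\newcommand{\query}{\mathrm{Query}}
\newcommand{\yes}{\textit{Yes}}
\newcommand{\no}{\textit{No}}

\begin{document}
\begin{center}
{\Large\bf Reconstructing Strings from Substrings:\\[2pt]
A Simpler Proof of the Randomized Bound}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
In \emph{string reconstruction from substrings}, an oracle hides a binary
string $\X$ of known length $n$ and tells us whether a string of our choice
occurs in $\X$. Iwama, Teruyama and Tsuyama showed that for each
$0<\delta\le1$ there is an always correct randomized algorithm that, with
probability at least $1-\delta$, recovers $\X$ within
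$n+2^{13}\ln(3/\delta)+1$ queries. We give a simpler, self-contained proof
of this theorem, with the smaller bound $n+16\log_2(1/\delta)+141$. Like
theirs, our algorithm depends on $\delta$. It predicts the symbols of $\X$
by the longest match with the part already known. If the predictor is rarely
wrong, we confirm several symbols with one query. If it is often wrong, its
mistakes show that a long substring of the unknown part is easy to guess.
\end{abstract}

\section{Introduction}

Sequencing by hybridization determines a DNA strand from tests that reveal
which fragments it contains. Skiena and Sundaram~\cite{SS95} modeled the
adaptive use of such tests as a query problem. A string $\X$ is hidden, a
query asks whether a given string is a substring of $\X$, and we wish to
identify $\X$ with few queries. Throughout this paper $\X$ is binary, it is
fixed before the first query, and its length $n$ is known.

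Counting shows that $n$ queries are needed in the worst case, and
$n+\log n+O(1)$ suffice~\cite{SS95}. The method is to grow a known substring,
the \emph{seed}, at one query per symbol. The symbols of the seed are free,
but noticing an end of $\X$ costs about the length of a known nonsubstring.
These two amounts cancel if the seed and the nonsubstring are about equally
long. The overhead is then the cost of finding such a pair. The main theorem
of Iwama, Teruyama and Tsuyama~\cite[Theorem~3]{ITT18} says that
randomization reduces the overhead to $2^{13}\ln(3/\delta)+1$, with failure
probability at most $\delta$. Here a \emph{failure} means exceeding the query
bound; the output is always correct.

{\bf Our Contribution.} We prove this theorem for all $n\ge1$ and
$0<\delta\le1$, with the smaller overhead $16\log(1/\delta)+141$
(Theorem~\ref{main}). We use no result of~\cite{ITT18}, but we keep its plan:
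draw a nonsubstring at random, search for a seed, and recover the cost of the
search either from repetitions in $\X$ or from a longer \emph{second seed}
found by sampling. Two changes make the proof simpler.

First, one short argument about a predictor (Lemma~\ref{mistakes}) shows that
one of the two savings is available. It replaces the table of forced symbols
in~\cite{ITT18} and the estimate of how often its entries are reused.
Second, we locate an end of $\X$ \emph{before} looking for the second seed.
The two seeds then grow into a prefix and a suffix, and the value of $n$
aligns them. This removes the cases for the relative position of the seeds,
the search for their overlap, and the second copy of the main loop.

{\bf Related Work.} We know of no proof of the randomized bound other
than~\cite{ITT18}. That paper also has a separate average-case result, which
we do not treat. Richomme and Rosenfeld~\cite{RR23} lowered the deterministic
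bound to $n+\lceil(\log n)/2\rceil+5$. Afshar et al.~\cite{AAGM20} save
queries on periodic strings, and Fici et al.~\cite{FPV21} on compressible
ones. Our predictor is a variant of the longest-match rule behind the
Ehrenfeucht--Mycielski sequence~\cite{EM92}, which Jacquet et
al.~\cite{JSA02} adapted to the prediction of random sources. Mistake bounds
for other predictors on repetitive strings appear in~\cite{Ko26,Av26}. What
we call forks are known as right special factors (see~\cite{CL01}).

{\bf Notations.} We write $\log$ for $\log_2$. Capital letters are used for
strings and $a,b,c$ for symbols, with $\overline b=1-b$. We write $S[i..j]$
for $S[i]\cdots S[j]$ and $\sub(S)$ for the set of substrings of $S$,
including the empty one. Let $\X_t=\X[1..t]$, with $\X_t=\X$ for $t>n$.
Unless another string is named, ``substring'' and ``nonsubstring'' refer to
$\X$. A string $S$ has \emph{period} $p\ge1$ if $S[i]=S[i+p]$ whenever both
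symbols exist.

\section{Basic Algorithm}

We use the standard \emph{doubling search}~\cite{BY76}. Suppose that a
monotone property of $i\in\{1,\dots,r\}$ holds at $r$ and can be tested by
one query. By probing $1,2,4,\dots$ (cut off at $r$) and then bisecting, we
find the least $i$ with the property in at most $2\log i+2$ queries.

Procedure {\sc Extend} grows a substring $S$ to the right with the help of a
known nonsubstring $T$. It is the extension method of~\cite{SS95,ITT18} with
a length limit $m$, which may be $\infty$.

\begin{algorithm}[ht]
\caption{Procedure {\sc Extend}$(S,m)$}
\DontPrintSemicolon
\While{$|S|<m$}{
  $Z\leftarrow$ the prefix of $T$ of length $\min\{|T|,\,m-|S|\}$\;
  Ask $S\cdot Z[1..i-1]\cdot\overline{Z[i]}$ for $i=1,\dots,|Z|$ and then
  $SZ$, stopping at the first \yes\;
  \eIf{there was a \yes}{$S\leftarrow$ the string that received it\;}{
    Find by doubling search the least $i$ with $S\cdot Z[1..i]\notin\sub(\X)$\;
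    \Return $S\cdot Z[1..i-1]$ \quad(we say that the call \emph{hits the end})\;
  }
}
\Return $S$\;
\end{algorithm}

\begin{lemma}\label{extend}
Let $S$ be a substring with $|S|\le m$. Then {\sc Extend}$(S,m)$ returns a
substring $S'$ that begins with $S$. If the call does not hit the end, then
$|S'|=m$ and it costs at most $m-|S|+1$ queries. If it hits the end, then
$|S'|<m$, the string $S'$ occurs in $\X$ only as a suffix, and the cost is at
most
\[
\min\bigl\{\,|S'|-|S|+|T|+5,\ \ m-|S|+2\log|T|+3\,\bigr\}.
\]
\end{lemma}
\begin{proof}
A round with a \yes{} gains one symbol per query, except that a \yes{} for
$SZ$ costs one query more. In that event $Z\ne T$, so length $m$ has been
reached.

Suppose that a round starting from $S_0$ has no \yes. It returns the
substring $S'=S_0\cdot Z[1..i-1]$. Neither $S'Z[i]$ nor $S'\overline{Z[i]}$
is a substring, so $S'$ occurs only as a suffix. The whole call costs at most
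$|S_0|-|S|+|Z|+2\log i+3$. The first bound follows from $|S_0|=|S'|-i+1$ and
$2\log i\le i+1$. The second bound and $|S'|<m$ follow from
$|S_0|+|Z|\le m$ and $i\le|Z|\le|T|$.
\end{proof}

Let {\sc ExtendLeft}$(S)$ be the mirror image of {\sc Extend}$(S,\infty)$.
It returns an \emph{anchor}, that is, a substring that occurs in $\X$ only as
a prefix. If $\X_t$ is an anchor and $t<n$, then $\query(\X_t1)$ reveals
$\X[t+1]$, and $\X_{t+1}$ is again an anchor. We call this \emph{reading} a
symbol. Procedure {\sc Basic}$(S)$ calls {\sc ExtendLeft}$(S)$ and reads the
rest of $\X$. By Lemma~\ref{extend}, its cost is at most
\begin{equation}\label{basic}
n-|S|+|T|+5.
\end{equation}

\section{Randomized Algorithm}

The main routine {\sc Reconstruct} first finds a seed $S$ and a nonsubstring
$T$ with $|T|=|S|+1$. This takes at most $2\log k+3$ queries, where $k$ is
defined in Line~\ref{search}. If $k$ is small, {\sc Basic} is good enough.
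Otherwise we are in the \emph{hard case}, where we win these queries back.
The hard case uses the parameters
\[
K=\lfloor k^{1/8}\rfloor,\qquad g=K^3,\qquad \ell=N-K,\qquad
h=\lfloor\sqrt N\rfloor .
\]
Here $g$ is both the sample size and the number of queries we aim to save.
A second seed will have length at least $\ell$, and we want it to end more
than $h$ positions beyond the known prefix.

\begin{algorithm}[ht]
\caption{Procedure {\sc Reconstruct}$(n,\delta)$}
\DontPrintSemicolon
$N\leftarrow\lceil\log(2n/\delta)\rceil$;\quad
$R\leftarrow$ a uniformly random string of length $N$\;
\lIf{$\query(R)=\yes$}{\Return {\sc Basic}$(R)$, using $T=0^{n+1}$}\label{unlucky}
Find by doubling search the least $k\in\{1,\dots,N\}$ with
$R[1..N-k]\in\sub(\X)$\;\label{search}
$S\leftarrow R[1..N-k]$;\quad $T\leftarrow R[1..N-k+1]$\;
\lIf{$K<300/\delta$}{\Return {\sc Basic}$(S)$}\label{easy}
$P\leftarrow$ {\sc FindAnchor}$(S)$\;
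\lIf{$|P|>n-n/K$}{read the rest and \Return $\X$}\label{toolong}
\Return {\sc Scan}$(P)$\;
\end{algorithm}

{\sc FindAnchor} seeks an anchor that leaves at least $n/K$ symbols unknown,
so that there is room to save queries. It extends the seed to the right up
to a random length, and then to the left as far as possible. A random
stopping point is unlikely to be close to the right end, provided that the
string being extended occurs only once. Lines~\ref{per1}--\ref{per2} take
care of the other possibility.

If one of the three calls of {\sc Extend} hits the end, {\sc FindAnchor} at
once returns the reversal of that call's output. This is an anchor of the
reversal of $\X$. We then reverse $T$, all later queries and the final
output, and write $\X$ for the reversed string.

\begin{algorithm}[ht]
\caption{Procedure {\sc FindAnchor}$(S)$}
\DontPrintSemicolon
$I_1\leftarrow$ {\sc Extend}$(S,\lceil n/2\rceil)$\;
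$J\leftarrow I_1$, continued with its least period to length
$\lceil 3n/4\rceil$\;\label{per1}
\lIf{$\query(J)=\yes$}{output {\sc Basic}$(J)$ and stop the whole algorithm}\label{per2}
$I_2\leftarrow$ {\sc Extend}$(I_1,\lceil 3n/4\rceil)$\;
$I_3\leftarrow$ {\sc Extend}$(I_2,m)$ for a uniformly random
$m\in\{\lceil 3n/4\rceil,\dots,n\}$\;\label{stop}
\Return {\sc ExtendLeft}$(I_3)$\;
\end{algorithm}

{\sc Scan} reads $\X$ from position $t_0+1$ on, where $t_0=|P|$. On the way
it makes two kinds of extra queries, \emph{guesses} and \emph{tests}.

A guess tries to confirm twelve predicted symbols at once. For a string $Y$
and a symbol $b$, let $U(Yb)$ be the shortest suffix of $Yb$ that is not in
$\sub(Y)$. The \emph{prediction} after $Y$ is the symbol $b$ for which
$U(Yb)$ is longer, or $0$ in case of a tie. A position $j$ with
$t_0<j\le n$ is a \emph{mistake} if the prediction after $\X_{j-1}$ is not
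$\X[j]$.

A test looks for a second seed. A \emph{fork} of $Y$ is a string $V$ with
$|V|\ge\ell$ and $V0,V1\in\sub(Y)$. For $t=t_0,\dots,n-1$ in turn, append to
a list, in lexicographic order, the forks of $\X_t$ that are not yet on it.
We say that these forks are \emph{listed at time $t$}. The list depends only
on $\X$ and $t_0$, and its part up to time $t$ can be computed from $\X_t$.
It has fewer than $n$ entries, because forks are branching nodes in the trie
of the suffixes of $\X$, which has at most $n$ leaves.

\begin{algorithm}[ht]
\caption{Procedure {\sc Scan}$(P)$}
\DontPrintSemicolon
Draw $g$ independent uniform numbers from $\{1,\dots,n\}$; a fork is
\emph{sampled} if its index in the list is among them\;
Cut positions $t_0+1,\dots,n$ into blocks of length $12$, ignoring any
remainder, and \emph{sample} $g$ distinct blocks uniformly\;
\For{$t\leftarrow t_0$ \KwTo $n-1$}{
  \ForEach{sampled fork $V$ listed at time $t$ and each $W=aVb\notin\sub(\X_t)$}{
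    \If{$\query(W)=\yes$ {\rm(a test)}}{
      $Q\leftarrow$ {\sc Extend}$(W,\,|W|+n-t-h)$\;\label{seed1}
      If this call hit the end, record $Q$ as the last $|Q|$ symbols of $\X$\;
      Read the symbols that are still unknown and \Return $\X$\;\label{seed2}
    }
  }
  \If{a sampled block starts at position $t+1$}{
    $G\leftarrow\X_t$; twelve times, append to $G$ the prediction after $G$\;
    \lIf{$\query(G)=\yes$ {\rm(a guess)}}{record $\X_{t+12}=G$}
  }
  Read $\X[t+1]$ unless it is already known\;
}
\Return $\X$\;
\end{algorithm}

\section{Analysis of the Algorithm}

Lemmas~\ref{anchor}--\ref{scan} concern the hard case. There $K\ge300$ and
$K^8\le k\le N$. Also $2^N<4n/\delta\le Kn$, so $n>2^N/N\ge2N$. We need the
following inequalities, all of which are loose:
\begin{equation}\label{par}
2\log k+13\le g,\qquad |T|+6g+5\le\ell,\qquad 2\log N+6g+3\le h,\qquad
2^{\ell+2}\le n/K^2.
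\end{equation}
They follow, in this order, from $k<(K+1)^8$, from $\ell-|T|=k-K-1$, from
$g\le\sqrt N/300$ and $N\ge300^8$, and from $2^{\ell}<Kn/2^K$.

\begin{lemma}\label{anchor}
{\sc FindAnchor} either reconstructs $\X$ with at most $3n/4+9$ queries, or
returns an anchor $P$ after at most $|P|+10$ queries. The probability that it
returns an anchor with $|P|>n-n/K$ is at most $9/K$.
\end{lemma}
\begin{proof}
Recall that $|T|=|S|+1\le N\le n/2$. By Lemma~\ref{extend}
and~\eqref{basic}, stopping at Line~\ref{per2} costs at most
\[
(\lceil n/2\rceil-|S|+1)+1+(n-\lceil3n/4\rceil+|T|+5)\le 3n/4+9.
\]
Otherwise we pay for $|P|-|S|$ new symbols, at most $|T|+5$ extra queries in
the call that hits an end, and at most four other extra queries. The sum is
$|P|+10$.

An anchor returned before Line~\ref{stop} has length at most $3n/4$, so
suppose that this line is reached. We claim that $I_2$ occurs only once in
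$\X$. Two occurrences would give $I_2$ a period $p\le n/4$. The least period
$q$ of $I_1$ would then be at most $p$, so $I_2$ and $J$ would agree on their
first $p+q\le|I_1|$ symbols. As in the theorem of Fine and
Wilf~\cite{FW65}, induction on $i>p+q$ gives
\[
I_2[i]=I_2[i-p]=J[i-p]=J[i-p-q]=I_2[i-p-q]=I_2[i-q]=J[i-q]=J[i].
\]
Thus $J=I_2$, although $\query(J)$ was answered \no. This proves the claim.

Let $x$ be the number of symbols before the occurrence of $I_2$; it does not
depend on $m$. If the call in Line~\ref{stop} hits the end, then $|P|<m$.
Otherwise $|P|=x+m$. Hence $|P|>n-n/K$ requires $m$ or $x+m$ to lie in
$(n-n/K,\,n]$. This happens for at most $2(n/K+1)$ of the at least $n/4$
values of $m$, so its probability is at most $8/K+8/n\le9/K$.
\end{proof}

Now fix an anchor of length $t_0\le n-n/K$. A fork $V$ listed at time $t$ is
\emph{useful} if some string $aVb$ lies in $\sub(\X)\setminus\sub(\X_t)$. It
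is \emph{bad} if some $aVb$ lies in $\sub(\X_{t+h})\setminus\sub(\X_t)$. So a
useful fork yields a second seed, while a bad one may yield a seed that ends
too early. The next lemma is the heart of the proof.

\begin{lemma}\label{mistakes}
If there are $u$ useful forks, then there are at most $4u+2^{\ell+2}$
mistakes.
\end{lemma}
\begin{proof}
The first occurrence of $U(\X_j)$ ends at position $j$, so these strings are
distinct for distinct $j$. Fewer than $2^{\ell+2}$ of them are shorter than
$\ell+2$. Let $j$ be a mistake with $U(\X_j)=aVb$ and $|V|\ge\ell$. Since
$\overline b$ was predicted, $U(\X_{j-1}\overline b)$ is at least as long as
$aVb$. The shorter suffixes $Vb$ and $V\overline b$ therefore both occur in
$\X_{j-1}$, and $V$ is listed by time $j-1$. As $aVb$ occurs in $\X$ but not
in $\X_{j-1}$, the fork $V$ is useful. Each $V$ accounts for at most four
strings $aVb$.
\end{proof}

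\begin{lemma}\label{bad}
There are at most $h+2hn/\ell$ bad forks.
\end{lemma}
\begin{proof}
Let $V$ be bad and listed at time $t$. Choose $aVb$ whose first occurrence
ends at a position $j=t+p$ with $1\le p\le h$. Since $Vb\in\sub(\X_t)$, we
have $aVb=U(\X_j)$, so $j$ determines $V$. In particular, at most $h$ bad
forks are listed at time $t_0$.

Let $t>t_0$ and $c=\X[t]$. Since $V$ is a fork of $\X_t$ but not of
$\X_{t-1}$, the first occurrence of $Vc$ is $\X[i..t]$ for some $i$, and
$V\overline c$ occurs earlier. Thus $V$ is the longest string that starts
both at $i$ and at an earlier position. So $i$ also determines $V$.

Call a position $y\in\{1,\dots,n-p\}$ \emph{matched} if $\X[y]=\X[y+p]$. We
have $V=\X[i..t-1]=\X[i+p..j-1]$, so $[i,t-1]$ lies in a maximal interval $H$
of matched positions, and $|H|\ge\ell$. If $H$ contained both $i-1$ and $t$,
then $aVb=\X[i-1..t]$ would occur in $\X_t$. Hence $H$ starts at $i$ or ends
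at $t-1=j-p-1$. It follows that $p$, $H$ and the choice of an end of $H$
determine $V$. There are $h$ values of $p$, and for each of them at most
$n/\ell$ intervals $H$, as these are disjoint.
\end{proof}

\begin{lemma}\label{second}
If a test at time $t$ is answered \yes{} and its fork is not bad, then
Lines~\ref{seed1}--\ref{seed2} of {\sc Scan} cost at most $n-t-6g$ queries.
\end{lemma}
\begin{proof}
Every occurrence of $W$ ends after position $t+h$, and so is followed by
fewer than $n-t-h$ symbols. Hence {\sc Extend} cannot reach its limit and
hits the end. If $t+|Q|\ge n$, nothing remains to be read, and the second
bound of Lemma~\ref{extend} gives a cost of at most $n-t-h+2\log N+3$.
Otherwise the first bound gives a cost of at most
\[
(|Q|-|W|+|T|+5)+(n-t-|Q|)\le n-t-\ell+|T|+5.
\]
Both amounts are at most $n-t-6g$ by~\eqref{par}.
\end{proof}

\begin{lemma}\label{scan}
With probability at least $1-135/K$, {\sc Scan} makes at most $n-t_0-g$
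queries.
\end{lemma}
\begin{proof}
The number of blocks is $\lfloor(n-t_0)/12\rfloor\ge n/(13K)\ge g$, so they
can be sampled as prescribed. There are at most $4g$ tests and $g$ guesses.
By Lemma~\ref{bad}, $n\ge N$ and $\ell\ge N/2$, the probability of sampling a
bad fork is at most $g(h/n+2h/\ell)\le5g/\sqrt N\le5/K$.

Suppose that no bad fork is sampled. If a useful fork is sampled, then a test
is answered \yes{} at some time $t$. By Lemma~\ref{second}, the total cost is
at most
\[
(t-t_0)+5g+(n-t-6g)=n-t_0-g.
\]
If no useful fork is sampled, the loop runs to its end, and the guess
succeeds on every sampled block that has no mistake. If there are at least
$g/2$ such blocks, then at least $6g$ symbols need not be read, and again the
cost is at most $n-t_0-g$.

It remains to show that, with probability at most $130/K$, no useful fork is
sampled and more than $g/2$ sampled blocks contain a mistake. Let $u$ be the
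number of useful forks.

(Case 1: $u\ge n/K^2$.) All useful forks are missed with probability at most
$(1-K^{-2})^g\le e^{-K}\le1/K$.

(Case 2: $u<n/K^2$.) By Lemma~\ref{mistakes} and~\eqref{par}, there are at
most $5n/K^2$ mistakes. So at most a $65/K$ fraction of the blocks contain
one. By Markov's inequality, more than half of the sampled blocks do so with
probability at most $130/K$.
\end{proof}

We can now add up the costs. Note that
$16\log(1/\delta)+141\le2^{13}\ln(3/\delta)+1$ for all $0<\delta\le1$, so the
following statement implies~\cite[Theorem~3]{ITT18}.

\begin{theorem}\label{main}
Let $n\ge1$, $0<\delta\le1$ and $\X\in\{0,1\}^n$. Then
{\sc Reconstruct}$(n,\delta)$ always outputs $\X$, and with probability at
least $1-\delta$ it makes at most $n+16\log(1/\delta)+141$ queries.
\end{theorem}
\begin{proof}
Every output symbol comes from an anchor, from a query extending an anchor,
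or from a suffix certified by Lemma~\ref{extend}. (A call of {\sc Extend}
whose limit is below the length of its input returns at once, and nothing is
recorded from it.) So the output is correct for all random choices.

There are at most $n$ substrings of length $N$. Hence {\sc Reconstruct} ends
at Line~\ref{unlucky} with probability at most $n/2^N\le\delta/2$. Now fix
any nonsubstring $R$. Finding $S$ and $T$ costs at most $2\log k+3$ queries.

If the algorithm ends at Line~\ref{easy}, then $k<(K+1)^8<(301/\delta)^8$.
By~\eqref{basic}, the total cost is at most
\[
(2\log k+3)+(n+6)\le n+16\log(1/\delta)+141.
\]

In the hard case, if {\sc FindAnchor} reconstructs $\X$, the total cost is at
most $3n/4+2\log k+12\le3n/4+g\le n$. Otherwise we apply
Lemmas~\ref{anchor} and~\ref{scan}. Except with probability at most
$144/K\le\delta/2$, the algorithm passes Line~\ref{toolong} and its total
cost is at most
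\[
(2\log k+3)+(|P|+10)+(n-|P|-g)\le n
\]
by~\eqref{par}. The failure probability is therefore at most $\delta$.
\end{proof}

\section{Final Remarks}

We chose the constants for ease of checking and did not optimize them. As
in~\cite{ITT18}, the algorithm is given $\delta$, and we make no claim about
its expected number of queries. The proof does not decide whether $n+O(1)$
queries suffice deterministically: randomness is used for the nonsubstring,
for the stopping point in {\sc FindAnchor}, and for the samples in
{\sc Scan}.

\end{document}
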